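# Analog Training Without a Device Model: One-Bit Converters and Positive Correlation Suffice at Large Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) multiplies a matrix by a vector in one read of a crossbar, but existing guarantees for analog training rest on a specific model of the device. We treat a $D\times D$ array with binary cells, one-bit inputs and bounded (possibly one-bit) outputs as a black box. We assume only that it has no drift, write history or read disturbance, and that on uniformly random test patterns its output has a known correlation $\gamma>0$ with the true product.

For every real weight matrix $W$ and every batch $X$ of $B$ tokens, a randomized digital controller estimates $XW^{\mathsf T}$ with two reads per token, inverse-polynomially small bias, and mean squared error $O(\gamma^{-4}\|W\|^2\|X\|_F^2)$. The constant depends on neither the width nor the input distribution. The controller uses $\tilde O(D)$ rewrites of the array and $\tilde O(BD+D^3)$ digital operations, which is near-linear per token once $B\ge D^2$.

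In the same batch regime, the weight gradient can be formed on the array with one read per token, with a variance bound that depends on spectral norms of the batch and not on gradient cancellation. As a consequence, SGD on smooth networks with bounded weights and signals has no asymptotic error when all three products run on the array. We also prove that single-pass weight mappings with short keys and bounded gain cannot give the forward guarantee.

## 1 Introduction

Training a linear layer of width $D$ takes three matrix products: the forward product, the backward product, and the weight gradient (W-grad). Each costs $D^2$ multiplications per token in the standard digital implementation. A resistive crossbar performs these multiplications in one read, leaving only $O(D)$ conversions to its periphery. The price is that the result is distorted by the cells, the wires and the converters.

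Wu et al. (2026) showed in simulation that a co-designed weight mapping, optimizer and converter range can train Transformers with 123M parameters on such hardware. They also proved bounds on the distortion of a max-aligned input converter. Three issues remain. Their scaling runs use 16-bit DACs and 9-bit ADCs, and they ask whether far lower precision can work. They keep W-grad digital because of cancellation across the batch, so a third of the multiplications stay digital. Finally, their evidence concerns a simulated device, from which a fabricated chip may differ in unknown ways. We address the three issues through one question:

> **Q)** *Can a crossbar with one-bit converters and unknown non-idealities carry all three products of training, with near-linear digital work per token?*

Our approach takes converter alignment to its limit. Existing designs match the *range* of the signals to the hardware. We match their entire *joint distribution*: up to negligible error, each read presents the array with a uniformly random pattern and an independent uniformly random input, whatever the weights and data are. The mean of the decoded result then depends on the hardware only through one number, which can be measured in advance.

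**Our contributions.** All results use the model of Section 1.1.

- **C1) Forward and backward products on any positively correlated array.** Two reads per token give a nearly unbiased product for all weights and inputs, with width-independent normwise error (Theorem 1). The digital work per token is $\tilde O(D)$ when $B\ge D^2$.
- **C2) W-grad on the same array.** When $B$ is a multiple of $D^2$, one read per token gives a nearly unbiased W-grad whose variance decays as $1/B$, regardless of cancellation (Theorem 2). The bound is in terms of spectral norms of the batch. Together with C1, this gives SGD without asymptotic error under smoothness and boundedness conditions (Corollary 4).
- **C3) A limit of single-pass mappings.** Consider schemes that add up separate reads of stored weight patterns, with $\tilde O(D)$ key bits per pattern and polylogarithmic gain. Each such scheme loses almost all of the signal on some array that is ideal on all but a $2^{-D}$ fraction of patterns (Theorem 3).

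### 1.1 Black-Box AIMC Hardware Model

Let $D\ge4$ be a power of two. We write $\|\cdot\|$ for the Euclidean or spectral norm and $C$ for absolute constants.

**Writes and reads.** In a *write*, the controller supplies a pattern $U\in\{\pm1\}^{D\times D}$. The array enters a random state whose law, given the past, depends only on $U$. In a *read*, the controller supplies $v\in\{\pm1\}^D$. The array returns a random $z\in[-1,1]^D$ whose law, given the past, depends only on the state and on $v$. A read leaves the state unchanged.

Both laws are arbitrary and unknown. They may include programming noise, stuck cells, nonlinear conduction, wire resistance, crosstalk, and converter offset or saturation. Let $f(U,v)$ be the mean output after writing $U$ and reading $v$.

**Assumption 1 (Positive correlation).** For independent uniform $U$ and $v$,
$$\gamma:=D^{-3/2}\,\mathbb E\langle f(U,v),Uv\rangle>0,\tag{1}$$
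and the controller knows $\gamma$.

Always $\gamma\le1$. The ideal one-bit array $z=\operatorname{sign}(Uv)$ has $\gamma\ge1/\sqrt2$ by Khintchine's inequality. Changing its outputs arbitrarily on a fraction $p$ of the pairs $(U,v)$ lowers $\gamma$ by at most $2\sqrt p$, so Assumption 1 survives adversarial behavior on 10% of all pairs. The number $\gamma$ can be estimated by sampling, and an error in the estimate only rescales our outputs.

**Digital controller.** The controller holds the weights, uses exact real arithmetic, and samples standard distributions at unit cost. A singular value decomposition is charged $O(D^3)$. For a bias tolerance $\varepsilon\in(0,1/2]$, put
$$\ell=\log_2\frac{2D}{\gamma\varepsilon}.$$

### 1.2 Related Work

Mixed-precision analog training places the forward and backward products on the array and accumulates updates digitally (Nandakumar et al., 2020; Wu et al., 2026). Convergence theory for AIMC has concentrated on explicit models of asymmetric or coarse conductance updates (Wu et al., 2024; Li et al., 2025; Xiao et al., 2026). Our controller rewrites binary patterns from digital weights, so it addresses the fidelity of the products. Random rotations are a standard way to make quantization insensitive to its input (Vargaftik et al., 2021; Feng et al., 2026; Ben-Basat et al., 2026). Karfakis and Gupta (2026) combine rotations with a gain correction for analog inference. These works concern known quantizers or particular hardware models.

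The closest theoretical precedent is self-correction of matrix multiplication. It originates with Blum, Luby and Rubinfeld (1993), and Ar et al. (1993) studied approximate checking over the reals. Over finite fields, weak average-case multipliers can now be converted into worst-case ones (Asadi et al., 2022; Gola et al., 2024; Hirahara and Shimizu, 2025; Couteau et al., 2026). Those reductions hide an operand by adding a uniformly random matrix. Over the reals, such a pad must be polynomially larger than the operand, and it amplifies the hardware error by the same factor. Theorem 1 is a real-valued counterpart for large batches, with constant amplification.

We borrow several ideas. The linear response to Gaussian inputs is due to Bussgang (1952). Hiding a covariance by complementary noise appears in lattice sampling (Peikert, 2010). Random factorization of a matrix product follows Kilian (1988). Averaging an unknown error over symmetries is the principle of randomized compiling (Wallman and Emerson, 2016). Our fast rotation is a variant of random butterfly matrices (Genz, 2000), and Corollary 4 uses multilevel debiasing as in Asi et al. (2021).

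## 2 Co-Design for a Black-Box Array

Tokens are stored as rows. Thus $X\in\mathbb R^{B\times D}$ holds activations, $\Delta\in\mathbb R^{B\times D}$ holds output errors, and the three products are $XW^{\mathsf T}$, $\Delta W$ and $G=\Delta^{\mathsf T}X/B$.

### 2.1 Converter alignment by masking

Suppose the rows of $A\in\mathbb R^{m\times D}$ are to be sent through a pattern $U$. Choose a scale $a$ with $\|A\|^2\le a^2/2$. Let $\Gamma$ be a fast $m\times m$ transform each of whose rows is standard Gaussian (Lemma 5), and let $\xi\sim\mathcal N(0,I_D)$ be independent of it. The *mask* of $A$ is
$$V=\frac{\Gamma A}{a}+\mathbf 1\zeta^{\mathsf T},\qquad \zeta=p_k\!\left(\frac{A^{\mathsf T}A}{a^2}\right)\xi,\tag{2}$$
where $p_k$ is the Taylor polynomial of $\sqrt{1-t}$ of degree $k=\Theta(\ell)$.

The vector $\zeta$ completes the covariance of each row to the identity. Each row of $V$ is therefore standard Gaussian up to negligible error, even if $A$ depends on $U$. One vector $\zeta$ serves all rows, so masking costs $O(Dk)$ operations per row.

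We write $U$, read the signs of each row of $V$, stack the outputs in $Z$, and return
$$\operatorname{Read}(U,A,a)=\frac am\,\Gamma^{\mathsf T}Z.\tag{3}$$
Up to negligible error, its mean is $AJ(U)^{\mathsf T}$, where
$$J(U)=\mathbb E_{g\sim\mathcal N(0,I_D)}\big[f(U,\operatorname{sign}g)\,g^{\mathsf T}\big].\tag{4}$$
Masking thus makes any array linear in its input.

### 2.2 Weight mapping by random factorization

The matrix $J(U)$ is still an unknown function of $U$, so the stored pattern must also be random. For orthogonal $W$, we use the factorization
$$W=T^{\mathsf T}\cdot R^{\mathsf T}\cdot(RTW),$$
where $R$ is a dense Haar rotation and $T$ is a fast random rotation. Each of the last two factors is Haar distributed and is applied by the array. The controller never multiplies a token by $R$.

The errors of the first pass can depend on $R$, which the second pass stores. We therefore mask the second pass. The noise of a masked read grows with the spectral norm of its batch, which is large when the tokens are nearly parallel. Giving different tokens different rotations $T$ spreads out both the signal and the first-pass errors. This requires about $D$ different patterns, and Walsh–Hadamard transforms compute all of them in $\tilde O(D^3)$ operations.

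**Theorem 1 (Forward and backward products).** *Under Assumption 1, there is a controller that, for every $W\in\mathbb R^{D\times D}$ and $X\in\mathbb R^{B\times D}$, returns $\widehat Y$ with*
$$\|\mathbb E\widehat Y-XW^{\mathsf T}\|_F\le\varepsilon\|W\|\|X\|_F,\qquad \mathbb E\|\widehat Y-XW^{\mathsf T}\|_F^2\le\frac{C}{\gamma^4}\|W\|^2\|X\|_F^2.$$
*It uses at most $2B$ reads, $O(D\ell)$ writes, and $O(BD\ell+D^3\ell^2)$ digital operations.*

Appendix C gives the controller and the proof. The backward product is the same statement for $W^{\mathsf T}$. Averaging $O(\gamma^{-4}\varepsilon^{-2})$ independent runs gives root mean squared error $2\varepsilon\|W\|\|X\|_F$, so the number of reads per token for a given accuracy does not grow with width.

For comparison, Theorem 2 of Wu et al. (2026) bounds the DAC distortion alone. It assumes sub-Weibull inputs and grows polylogarithmically in $D$. Theorem 1 covers the entire read path and allows arbitrary outliers and correlations.

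### 2.3 Must weight-gradient accumulation remain digital?

W-grad sums over tokens, and this allows a one-pass design. We cut the batch into *slabs* $X_s,\Delta_s\in\mathbb R^{D\times D}$ of $D$ consecutive tokens and mask each $X_s$ independently. Taking one row from each of $D$ masks produces a matrix of independent Gaussians, which can be stored. The errors $\Delta_s$ are mixed by the same transforms and streamed through the array.

**Theorem 2 (W-grad).** *Suppose Assumption 1 holds, $B$ is a multiple of $D^2$, and $\ell\le D$. Suppose the controller knows $\sigma_x,\sigma_\delta$ such that $\|X_s\|\le\sigma_x\sqrt D$ and $\|\Delta_s\|\le\sigma_\delta\sqrt D$ for all slabs. Then it can return $\widehat G$ with*
$$\|\mathbb E\widehat G-G\|_F\le\varepsilon\sigma_x\sigma_\delta,\qquad \mathbb E\|\widehat G-\mathbb E\widehat G\|_F^2\le\frac{C\ell^2}{\gamma^2}\cdot\frac{D^2\sigma_x^2\sigma_\delta^2}{B},$$
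*using $B$ reads, $B/D$ writes, and $O(BD\ell)$ digital operations.*

The proof is in Appendix D. Call a batch *well conditioned* if $\sigma_x$ and $\sigma_\delta$ are within a constant of the root mean square entries of $X$ and $\Delta$. For such a batch, $D^2\sigma_x^2\sigma_\delta^2/B$ has the order of $\mathbb E\|x\|^2\,\mathbb E\|\delta\|^2/B$. This is the sampling variance of an exact mini-batch gradient when $x$ and $\delta$ are independent and centered, which is the case of complete cancellation.

Cancellation therefore does not by itself force W-grad to be digital. Poor conditioning does weaken the bound, since $\sigma_x$ can be as large as the largest token norm.

### 2.4 Why one pass through stored weights is not enough

Let $X$ have independent rows uniform on the unit sphere. A *reader* is a randomized procedure that receives $X$, reads one written array adaptively any number of times, and returns a $B\times D$ matrix. It is not told $W$ or the pattern. We normalize readers so that the mean squared Frobenius norm of the output is at most $B$ on every array.

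A *single-pass scheme with $s$ key bits and gain $\Lambda$* has a fixed list of $2^s$ readers. Given $W$ but not $X$, it chooses patterns $U_i$, readers $\mathcal R_i$ from the list, and scalars with $\sum_i|c_i|\le\Lambda$, possibly at random. It returns $\widehat Y=\sum_ic_i\mathcal R_i(X;U_i)$. Direct conductance mappings, bit slicing and averaging have this form. So do randomized Hadamard rotations, with $s=O(D)$.

**Theorem 3 (Single-pass lower bound).** *Fix any single-pass scheme and any array with correlation $\gamma_0$. There exist $W\in\{\pm D^{-1/2}\}^{D\times D}$ with $\|W\|\le C$ and a second array, equal to the first on all but a $2^{-D}$ fraction of patterns and with correlation at least $\gamma_0-2^{-D}$, on which*
$$\big|\mathbb E\langle\widehat Y,XW^{\mathsf T}\rangle\big|\le\frac{C\Lambda\sqrt{s+D}}{D}\;\mathbb E\|XW^{\mathsf T}\|_F^2.$$

The proof is in Appendix E. An unbiased scheme would have the left side equal to $\mathbb E\|XW^{\mathsf T}\|_F^2$. For $s=\tilde O(D)$ and polylogarithmic $\Lambda$, only an $\tilde O(D^{-1/2})$ fraction of the signal remains. The controller of Theorem 1 avoids this bound by feeding the output of one pass into another.

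## 3 Training Without an Asymptotic Error

Unbiased products do not immediately give unbiased gradients, because the products are separated by nonlinearities. A random number of repetitions removes the remaining bias at logarithmic cost.

**Assumption 2 (Smooth training with bounded signals).** The loss $\mathcal L$ has a $\Lambda$-Lipschitz gradient and infimum $\mathcal L^*>-\infty$. An unbiased mini-batch gradient of variance at most $\sigma^2$ is computed by a program with $q$ steps. Each step is one of the three products or a $\Lambda$-Lipschitz digital function of earlier results. Distances are Frobenius norms, divided by $\sqrt B$ for batch matrices. Weight matrices have spectral norm at most $\Lambda$ at all iterates. The batch operands of each product have rows of norm at most $\Lambda$ whatever the earlier errors are, as normalization or clipping can ensure.

**Corollary 4.** *Suppose Assumptions 1 and 2 hold and $B$ is a multiple of $D^2$. Let $n\ge4$, set $\varepsilon=n^{-1/2}$, and suppose $\ell\le D$. Then SGD can be run for $n$ steps, with every product computed by an expected $O(\log n)$ calls to Theorem 1 or 2, so that*
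$$\frac1n\sum_{t<n}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le C_{q,\Lambda}\,\frac{\mathcal L(\theta_0)-\mathcal L^*+\sigma^2+\gamma^{-4}\ell^3}{\sqrt n}.$$

The proof is in Appendix F. Here $\mathcal L$ is the loss of the exact digital network. The hardware enters the bound only through $\gamma$ and contributes no error floor.

## 4 Conclusion, Limitations, and Future Work

For an array without drift, write history or read disturbance, positive correlation on random test patterns is enough to run all three products of training. One-bit converters suffice, and the digital work is near-linear per token at batch sizes of order $D^2$.

**Limitations.** These are possibility results, with large constants and no claim of an energy advantage. The controller stores digital weights and fully rewrites the array $\tilde O(D)$ times per product when $B\approx D^2$, which stresses endurance. The batch requirement is substantial, although the largest model of Wu et al. (2026) has $B=491{,}520$ and $D^2=589{,}824$. Theorem 2 approaches the sampling noise only for well-conditioned batches. In Theorem 1, errors can be correlated across tokens. The hardware term in Corollary 4 therefore does not decrease with $B$, and the corollary does not show a saving in total work over small-batch digital SGD.

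**Future Work.** The main open questions are whether Theorem 1 has a version for a single token at a time, and whether the spectral norms in Theorem 2 can be replaced by root mean square entries at the same cost.

# Supplementary Material

## A Notation and Cited Results

A *standard Gaussian matrix* has independent $\mathcal N(0,1)$ entries. *Haar* means uniform on $O(D)$. Signs are taken entrywise, with $\operatorname{sign}0=1$. Put $\beta=2\gamma/\pi$.

**Negligible quantities.** Let $k$ be the power of two in $[C_0\ell,2C_0\ell)$. A quantity is *negligible* if its norm is at most $C(Dk/\gamma)^C2^{-k/C}$, with $C$ independent of $C_0$. For a random quantity we use the $L^2$ norm. We write $\approx$ for equality up to a negligible quantity.

Negligibility is preserved under multiplication by a polynomial in $Dk/\gamma$. By Cauchy–Schwarz, a variable with polynomial $L^4$ norm is negligible when restricted to an event of negligible probability. At the end we choose the absolute constant $C_0$ so that the negligible biases are at most $\varepsilon$.

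**Cited results.**

**(F1)** (Maslen, 2003.) One step of Kac's walk on $SO(D)$ multiplies by a rotation through a uniform angle in a uniform coordinate plane. Its Markov operator is positive semidefinite and has spectral gap $\frac{D+2}{2D(D-1)}\ge\frac1{2D}$.

**(F2)** (Tropp, 2012, Theorem 1.1.) Let $Y_j$ be independent positive semidefinite $D\times D$ matrices with $\|Y_j\|\le r$ and $\|\sum_j\mathbb EY_j\|\le\mu_0$. For $u\ge\mu_0$,
$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge u\Big)\le D(e\mu_0/u)^{u/r}.$$

**(F3)** (See Vershynin, 2018.) A standard Gaussian $D\times D$ matrix has expected norm at most $2\sqrt D$, and a uniform sign matrix has expected norm at most $C\sqrt D$. We also use Gaussian concentration: a $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

**(F4)** (Riesz, 1914.) Put $\varphi_r=(2r-1)\pi/(2k)$ and $\pi_r=(2k\sin(\varphi_r/2))^{-2}$ for $1\le r\le2k$. Then $\sum_r\pi_r=1$, and every trigonometric polynomial $\tau$ of degree at most $k$ satisfies
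$$\tau'(0)=k\sum_r(-1)^{r+1}\pi_r\tau(\varphi_r).$$

**The linear response.** Bessel's inequality, applied to each output in (4), gives
$$\|J(U)\|_F^2\le D.\tag{5}$$
For independent standard Gaussian $N$ and $g$, the mean of $Ng$ given all signs is $\frac2\pi\operatorname{sign}(N)\operatorname{sign}(g)$. Hence
$$\mathbb E\langle J(\operatorname{sign}N),N\rangle=\mathbb E\langle f(\operatorname{sign}N,\operatorname{sign}g),Ng\rangle=\beta D^{3/2}.\tag{6}$$

## B Fast Randomization and Masked Reads

**Lemma 5 (Fast transform with uniform rows).** *For $m$ a power of two, there is a random $Q\in O(m)$ each of whose rows is uniform on the sphere. It can be sampled and applied, as can its transpose, in $O(m\log m)$ operations.*

*Proof.* For $m=1$ take a random sign. Given independent copies $Q',Q''$ of size $m$, take
$$Q=\begin{pmatrix}\cos\phi\;Q'&\sin\phi\;Q''\\-\sin\phi\;Q'&\cos\phi\;Q''\end{pmatrix},\qquad \cos^2\phi\sim\operatorname{Beta}(m/2,m/2),$$
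with $\phi\in[0,\pi/2]$ independent of both. This matrix is orthogonal. A uniform point of $S^{2m-1}$ has the law of $(\cos\phi\,u',\sin\phi\,u'')$ with independent uniform $u',u''$. Since $(\cos\phi,\sin\phi)$ is exchangeable, all rows have this law. The recursion gives the cost. ∎

In (2) we take $\Gamma=\rho Q$ with an independent $\rho^2\sim\chi^2_m$. Each row of $\Gamma$ is standard Gaussian, and $\Gamma^{\mathsf T}\Gamma=\rho^2I$.

For $m=D$, summing over the rows of $Q$ also gives, for every $x$,
$$\|x\|\,\mathbb E[Q^{\mathsf T}\operatorname{sign}(Qx)]=\mu x,\qquad\mu:=D\,\mathbb E|Q_{11}|\ge\sqrt{2D/\pi}.\tag{7}$$
The inequality follows from $\mathbb E\rho\cdot\mathbb E|Q_{11}|=\sqrt{2/\pi}$ and $\mathbb E\rho\le\sqrt D$.

**Lemma 6 (Masked read).** *Fix $U$, $a>0$ and $A\in\mathbb R^{m\times D}$ with $m\in\{D,Dk\}$. Then $\widehat A=\operatorname{Read}(U,A,a)$ uses $m$ reads and $O(mDk)$ operations, and:*

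1. *$\|\widehat A\|_F^2\le a^2D\rho^2/m$ always, so $\mathbb E\|\widehat A\|_F^2\le a^2D$;*
2. *if $\|A\|^2\le a^2/2$, then $a^{-1}\big(\mathbb E\widehat A-AJ(U)^{\mathsf T}\big)$ is negligible.*

*Proof.* Computing $\zeta$ takes $k$ multiplications of a vector by each of $A$ and $A^{\mathsf T}$. Applying $\Gamma$ or its transpose takes $O(mD\log m)$ operations. Part 1 follows from $\|Z\|_F^2\le mD$.

For part 2, first replace $\zeta$ by $\zeta^*=(I-A^{\mathsf T}A/a^2)^{1/2}\xi$. The $t$-th row $g_t$ of the mask is then exactly standard Gaussian. It is jointly Gaussian with $\Gamma_{tj}$, with cross-covariance $A_j/a$, where $A_j$ is the $j$-th row of $A$. Thus $\mathbb E[\Gamma_{tj}\mid g_t]=\langle A_j,g_t\rangle/a$. The inputs do not depend on the state of the array, so the $t$-th output satisfies
$$\mathbb E[\Gamma_{tj}z_t]=\mathbb E[\Gamma_{tj}f(U,\operatorname{sign}g_t)]=J(U)A_j/a.$$
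Summing over $t$ gives mean exactly $AJ(U)^{\mathsf T}$.

The Taylor coefficients of $\sqrt{1-t}$ are at most one in absolute value, so $\|\zeta-\zeta^*\|\le2^{-k}\|\xi\|$. The two versions send the same signs to the array unless $\|\xi\|>2^{k/2}$ or some entry of the exact mask has magnitude at most $2^{-k/2}$. This has probability at most $D2^{-k}+mD2^{-k/2}$. Couple the versions to agree outside this event. Part 1 holds for both, so Cauchy–Schwarz completes the proof. ∎

**Lemma 7 (Orthogonal rounding).** *For every square matrix $M$ there is a random orthogonal $\mathcal O(M)$ with $\|M\|\,\mathbb E\mathcal O(M)=M$. There is also a random pair $(\lambda,P)$, with $\mathbb E\lambda^2\le5D$, such that for an independent Haar matrix $O$,*
$$N:=OP\ \text{ is standard Gaussian},\qquad\mathbb E[\lambda O\mid N]=N.$$

*Proof.* In a singular value decomposition of $M\neq0$, replace each singular value $\sigma_i$ by a random sign with mean $\sigma_i/\|M\|$. The case $M=0$ is trivial.

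For the second claim, take a standard Gaussian $N_0$ and put $O_0=\mathcal O(N_0)$, $\lambda=\|N_0\|$ and $P=O_0^{\mathsf T}N_0$. Then $O_1=OO_0^{\mathsf T}$ is Haar and independent of $(N_0,O_0)$. Hence $N=O_1N_0$ is standard Gaussian, and
$$\mathbb E[\lambda O\mid O_1,N_0]=O_1\,\mathbb E[\lambda O_0\mid N_0]=N.$$
By (F3), $\mathbb E\lambda^2\le4D+1$. ∎

**Lemma 8 (Fast averaging over rotations).** *There is a random $K\in O(D)$, applicable in $O(Dk)$ operations, such that every square-integrable vector-valued $\Phi$ on $O(D)$ satisfies, for Haar $O$,*
$$\mathbb E_O\big\|\mathbb E_K\Phi(KO)-\mathbb E\Phi\big\|^2\le e^{-2k}\,\mathbb E\|\Phi\|^2.$$

*Proof.* Let $K=K_0F$, where $K_0$ consists of $2Dk$ steps of Kac's walk and $F=\operatorname{diag}(\pm1,1,\dots,1)$ has a uniform sign. Apply (F1) on both components of $O(D)$. Averaging over $K_0$ brings $\Phi$ within $e^{-k}\|\Phi\|_{L^2}$ of the function that equals the mean of $\Phi$ on each component. Averaging over $F$ is a contraction and maps that function to $\mathbb E\Phi$. ∎

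## C Proof of Theorem 1

By scaling, assume $\|W\|=1$. We first treat one *block* of $L=Dk$ tokens $x_1,\dots,x_L$ of norm at most one. Let $H$ be the orthogonal Walsh–Hadamard matrix, and let $\chi_1,\dots,\chi_D\in\{\pm1\}^D$ be the rows of $\sqrt DH$.

**The controller.** Draw the following *shared keys* independently:

- $O_W=\mathcal O(W)$ and two pairs $(\lambda,P)$, $(\lambda',P')$ from Lemma 7;
- a Haar matrix $R$, a matrix $Q$ from Lemma 5, and a uniform signed permutation matrix $\Pi$;
- uniform diagonal sign matrices $S_1,\dots,S_k$.

For each position $j\le L$, independently draw $K_j$ from Lemma 8 and uniform indices $l_j\le D$ and $i_j\le k$. Put
$$T_j=\operatorname{diag}(\chi_{l_j})HS_{i_j},\qquad M=O_WQ^{\mathsf T}\Pi^{\mathsf T},\qquad O_j=RT_jM.$$

1. For each $j$, write $U_j=\operatorname{sign}(K_jO_jP)$ and read $v_j=\Pi\operatorname{sign}(Qx_j)$, obtaining $z_j$. Set $h_j=\|x_j\|K_j^{\mathsf T}z_j$.
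2. Let $A$ have rows $h_j$. With $U'=\operatorname{sign}(R^{\mathsf T}P')$ and $a^2=60L$, compute $\widehat A=\operatorname{Read}(U',A,a)$.
3. Return $\hat y_j=\lambda\lambda'\,T_j^{\mathsf T}\widehat A_j/(c_1c_2)$, where
$$c_1=\sqrt{2/\pi}\,\gamma\sqrt D\,\mu\ge\beta D,\qquad c_2=\beta\sqrt D.$$

**Moments of the first pass.** Let $\mathcal K$ denote all keys except the $K_j$. For $O\in O(D)$, let $z(O)$ be the output after writing $\operatorname{sign}(OP)$ and reading $v_j$. With $P$ and $v_j$ fixed, define
$$\Phi_1(O)=O^{\mathsf T}\,\mathbb Ez(O),\qquad\Phi_2(O)=O^{\mathsf T}\,\mathbb E[z(O)z(O)^{\mathsf T}]\,O.$$
They satisfy $\|\Phi_1\|\le\sqrt D$ and $\|\Phi_2\|_F\le D$. Their Haar averages $u_j$ and $\Sigma_j$ depend only on $(P,v_j)$. Moreover $\Sigma_j\succeq0$ and $\operatorname{tr}\Sigma_j\le D$.

Given $\mathcal K$, the first two moments of $O_j^{\mathsf T}K_j^{\mathsf T}z_j$ are $\mathbb E_K\Phi_1(KO_j)$ and $\mathbb E_K\Phi_2(KO_j)$. Given the keys in $\mathcal K$ other than $R$, the matrix $O_j$ is Haar. Lemma 8 therefore yields
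$$\mathbb E[h_j\mid\mathcal K]\approx\|x_j\|O_ju_j,\qquad\mathbb E[h_jh_j^{\mathsf T}\mid\mathcal K]\approx\|x_j\|^2O_j\Sigma_jO_j^{\mathsf T}.\tag{8}$$

**Gain of the first pass.** By Lemma 7, the average of $\lambda u_j$ over $(\lambda,P)$ is $\psi(v_j)$, where
$$\psi(v)=\mathbb E[N^{\mathsf T}f(\operatorname{sign}N,v)].$$
For uniform $v$, (1) gives $\mathbb E\langle\psi(v),v\rangle=\sqrt{2/\pi}\,\gamma D^{3/2}$.

Fix $b\in\{\pm1\}^D$. The vector $\mathbb E[\Pi^{\mathsf T}\psi(\Pi b)]$ is fixed by every signed permutation that fixes $b$, so it is a multiple of $b$. Since $\Pi b$ is uniform, taking the inner product with $b$ identifies the multiple as $\sqrt{2/\pi}\,\gamma\sqrt D$. Apply this with $b=\operatorname{sign}(Qx_j)$, then use (7) and $\mathbb EO_W=W$. We obtain
$$\|x_j\|\,\mathbb E[\lambda Mu_j]=c_1Wx_j.\tag{9}$$

**Spectral norm of the intermediate batch.** We show that $\|A\|^2\le a^2/2$ outside an event of negligible probability.

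Given the shared keys, the $h_j$ are independent, since each uses its own $T_j$, $K_j$ and write. Also $\|h_j\|^2\le D$. By (8),
$$\sum_j\mathbb E[h_jh_j^{\mathsf T}\mid\text{shared keys}]\approx L\,R\,\mathbb E_T[T\Sigma T^{\mathsf T}]R^{\mathsf T},\qquad\Sigma=\frac1L\sum_j\|x_j\|^2M\Sigma_jM^{\mathsf T}.\tag{10}$$
Here $\mathbb E_T$ averages over the indices $(l,i)$. The matrix $\Sigma$ is positive semidefinite, has trace at most $D$, and is independent of $S_1,\dots,S_k$.

Averaging the conjugation by $\operatorname{diag}(\chi_l)$ over $l$ deletes all off-diagonal entries. Hence $\mathbb E_T[T\Sigma T^{\mathsf T}]$ is diagonal. Its $p$-th entry is
$$\frac1k\sum_{i=1}^k\frac{\eta_i^{\mathsf T}\Sigma\eta_i}{D},$$
where the $\eta_i=S_i\chi_p$ are independent uniform sign vectors.

For a unit vector $u$ and a scalar standard Gaussian $g$,
$$\mathbb Ee^{\langle\eta,u\rangle^2/4}=\mathbb Ee^{g\langle\eta,u\rangle/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
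The eigenvalues of $\Sigma/D$ sum to at most one, so convexity gives $\mathbb E\exp(\eta^{\mathsf T}\Sigma\eta/(4D))\le\sqrt2$. Each diagonal entry therefore exceeds $4$ with probability at most $(\sqrt2/e)^k$.

Take a union bound over $p$ and apply Markov's inequality to the error in (10). Outside an event of negligible probability, the left side of (10) has norm at most $5L$. When it does, (F2) gives
$$\Pr\big(\|A\|^2\ge30L\mid\text{shared keys}\big)\le D(e/6)^{30k},$$
which proves the claim.

**Mean of the output.** Condition on everything before the second pass. When $\|A\|^2\le a^2/2$, Lemma 6 shows that $\widehat A_j$ has conditional mean $J(U')h_j$ up to a negligible error. On the remaining event, both quantities are polynomially bounded, by Lemma 6(1) and (5). Using $\mathbb E(\lambda\lambda')^2\le25D^2$, Cauchy–Schwarz, and then (8), we get
$$c_1c_2\,\mathbb E\hat y_j\approx\mathbb E[\lambda\lambda'T_j^{\mathsf T}J(U')h_j]\approx\|x_j\|\,\mathbb E\big[T_j^{\mathsf T}\,(\lambda'J(U')R)\,T_j\,(\lambda Mu_j)\big].\tag{11}$$

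The three objects $T_j$, $\lambda'J(U')R$ and $\lambda Mu_j$ are independent. For a fixed matrix $Y$, averaging $T_j^{\mathsf T}YT_j$ over $l_j$ replaces $Y$ by its diagonal part $Y_0$. Averaging over the signs then leaves the diagonal of $H^{\mathsf T}Y_0H$. Thus
$$\mathbb E[T_j^{\mathsf T}YT_j]=\frac{\operatorname{tr}Y}{D}\,I.$$
Lemma 7, applied to the Haar matrix $R^{\mathsf T}$, and (6) give
$$\operatorname{tr}\mathbb E[\lambda'J(U')R]=\mathbb E\langle J(U'),\lambda'R^{\mathsf T}\rangle=\beta D^{3/2}=c_2D.$$
Substituting these identities and (9) into (11) yields
$$\mathbb E\hat y_j\approx Wx_j.\tag{12}$$

**Second moment.** By Lemma 6(1), applied conditionally,
$$\sum_{j=1}^L\mathbb E\|\hat y_j\|^2\le\frac{25D^2\cdot60L\cdot D}{\beta^4D^3}=\frac{1500L}{\beta^4}.\tag{13}$$

**Arbitrary batches.** Split the batch into chunks of $LD$ tokens, allowing a shorter last chunk. Sort each chunk by decreasing norm and compute the products of its first $L$ tokens digitally (all of them, if there are fewer). Cut the remaining tokens into consecutive blocks of $L$, padding with zeros. Divide each nonzero block by its largest norm $\nu$, run the controller, and multiply the outputs by $\nu$. Zero blocks return zero.

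For each block, $L\nu^2$ is at most the sum of the squared norms of the preceding $L$ tokens. Hence $\sum_{\text{blocks}}L\nu^2\le\|X\|_F^2$. Summing (12) and (13) over the blocks proves both error bounds.

This argument does not need independence between blocks. All blocks can therefore use the same keys. We write each $U_j$ once and read position $j$ of every block, and then write $U'$ once for all second passes. Since reads do not change the state, each block has the law analyzed above. In total there are $L+1$ writes and at most $2B$ reads.

**Digital cost.** Sorting, the fast transforms and the masks cost $O(Dk)$ per token. The tokens computed digitally cost $O(BD+D^3k)$. It remains to form the patterns.

For each $i\le k$, compute $F_i=HS_iMP$ in $O(D^3)$ operations. Then
$$\big(R\operatorname{diag}(\chi_l)F_i\big)_{pq}=\sum_r\chi_l(r)\,R_{pr}(F_i)_{rq}.$$
For each $(p,q)$, one Walsh–Hadamard transform gives this entry for every $l$. All matrices $O_jP$ are thus available after $O(kD^3\log D)$ operations. Multiplying them by the $K_j$ costs $O(L\cdot D^2k)=O(D^3k^2)$. ∎

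## D Proof of Theorem 2

By scaling, assume $\sigma_x=\sigma_\delta=1$. Divide the batch into $B/D^2$ groups of $D$ slabs, and treat the groups independently. It suffices to estimate $\sum_{s=1}^D\Delta_s^{\mathsf T}X_s$ for one group with negligible bias and variance at most $Ck^2D^4/\gamma^2$. Summing over the groups and dividing by $B$ then gives the theorem.

**The controller.** Put $a=\sqrt{2D}$. For each slab $s$, independently form the mask $V_s=\Gamma_sX_s/a+\mathbf 1\zeta_s^{\mathsf T}$. For $t\le D$, define two $D\times D$ matrices:

- the $s$-th column of $N_t$ is the $t$-th row of $V_s$;
- the $s$-th column of $A_t$ is the $t$-th row of $\Gamma_s\Delta_s$.

Independently for each $t$, draw a standard Gaussian matrix $N'$, uniform signed permutations $\Pi_1,\Pi_2$, and an index $r$ with the probabilities $\pi_r$ of (F4). Set $\theta=\frac12\sin\varphi_r$ and $w=2k(-1)^{r+1}$. With $c=\beta/\sqrt D$ and $a'=\sqrt{2D}\,(2\sqrt D+\sqrt k)$, compute
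$$U_t=\operatorname{sign}\!\big(\Pi_1(\theta N_t+\sqrt{1-\theta^2}N')\Pi_2^{\mathsf T}\big),\qquad\widehat S_t=\frac wc\operatorname{Read}(U_t,A_t\Pi_2^{\mathsf T},a')\,\Pi_1.$$
Return $\widehat S=(a/D)\sum_t\widehat S_t$. One group uses $D$ writes, $D^2$ reads and $O(D^3k)$ operations.

**Reduction to exact masks.** Since $\|X_s\|^2\le a^2/2$, we may analyze the version in which each $V_s$ uses the exact square root. In that version, each $N_t$ is standard Gaussian, because its columns come from independent masks. The entries whose signs define $U_t$ are then standard normal. As in Lemma 6, the two versions write the same patterns outside an event of negligible probability. Their outputs have polynomial $L^4$ norms by Lemma 6(1), so they can be coupled to differ negligibly.

**The sketch.** Define
$$Y=\frac aD\sum_tA_tN_t^{\mathsf T}=\frac aD\sum_s(\Gamma_s\Delta_s)^{\mathsf T}V_s.$$
Since $\mathbb E\Gamma_s^{\mathsf T}\Gamma_s=DI$ and $\zeta_s$ is centered and independent of $\Gamma_s$, we have $\mathbb EY=\sum_s\Delta_s^{\mathsf T}X_s$. The summands indexed by $s$ are independent. By Cauchy–Schwarz, each has second moment at most
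$$\frac{a^2}{D^2}\,\|\Delta_s\|^2\;\mathbb E\big[\rho_s^2\|V_s\|_F^2\big]\le2\cdot\sqrt3D\cdot\sqrt3D^2=6D^3.$$
Therefore
$$\mathbb E\|Y-\mathbb EY\|_F^2\le6D^4.\tag{14}$$

**Linearizing the dependence on the stored pattern.** Let
$$\bar J(N)=\mathbb E\big[\Pi_1^{\mathsf T}J(\operatorname{sign}(\Pi_1N\Pi_2^{\mathsf T}))\Pi_2\big],$$
and expand it by Hermite degree as $\bar J=\sum_{d\ge0}\bar J_d$. By (5), $\sum_d\mathbb E\|\bar J_d\|_F^2\le D$.

The map $\bar J$ commutes with signed permutations of rows and of columns. Flipping the sign of a row or column shows that $\mathbb E[\bar J(N)_{pq}N_{p'q'}]=0$ unless $(p,q)=(p',q')$. Permutations show that the remaining $D^2$ coefficients are equal. By (6) they sum to $\beta D^{3/2}$. Hence $\bar J_1(N)=cN$.

Apply (F4) to $\tau(\varphi)=(\frac12\sin\varphi)^d$. For $d\le k$, it shows that $\mathbb E[w\theta^d]$ is $1$ if $d=1$ and $0$ otherwise. For $d>k$ we have $|\mathbb E[w\theta^d]|\le2k2^{-k}$. Mehler's formula and the orthogonality of the Hermite components now give
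$$\mathbb E\big[w\,\bar J(\theta N_t+\sqrt{1-\theta^2}N')\mid N_t\big]=\sum_d\mathbb E[w\theta^d]\,\bar J_d(N_t)\approx cN_t.\tag{15}$$

**Conditional mean.** Let $\mathcal F$ be generated by the randomness of the slab masks. The columns of $A_t$ are independent centered Gaussians with covariances $\Delta_s^{\mathsf T}\Delta_s\preceq DI$. Adding independent Gaussians to complete these covariances to $DI$ can only increase the expected norm. By (F3), $\mathbb E\|A_t\|\le2D$, and $\|A_t\|^2\le a'^2/2$ except with probability $e^{-k/2}$.

On this event, apply Lemma 6(2) given $\mathcal F$ and $(N',\Pi_1,\Pi_2,r)$. Average over the latter variables and use (15). Off this event, $\widehat S_t$ and $A_tN_t^{\mathsf T}$ contribute negligibly, since both have polynomial $L^4$ norms. It follows that
$$\mathbb E[\widehat S_t\mid\mathcal F]\approx A_tN_t^{\mathsf T},\qquad\text{and so}\qquad\mathbb E[\widehat S\mid\mathcal F]\approx Y.\tag{16}$$
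This proves that the bias is negligible.

**Variance.** Given $\mathcal F$, the $\widehat S_t$ are independent. The condition $\ell\le D$ gives $a'^2\le CD^2$. By Lemma 6(1), the conditional variance of $\widehat S$ is at most
$$\frac{a^2}{D^2}\cdot D\cdot\frac{4k^2}{c^2}\,a'^2D\le\frac{Ck^2D^4}{\gamma^2}.$$
By (14) and (16), the conditional mean has variance at most $CD^4$. Adding the two proves the claim. ∎

## E Proof of Theorem 3

Introduce a symbol $\bot$ for a dead array, whose reads always return zero. For a reader $\mathcal R$ and a pattern $U$ on the given array, or for $U=\bot$, put
$$\Psi_{\mathcal R,U}=B^{-1}\,\mathbb E\big[\mathcal R(X;U)^{\mathsf T}X\big].$$
For every $W$,
$$\mathbb E\langle\mathcal R(X;U),XW^{\mathsf T}\rangle=B\langle\Psi_{\mathcal R,U},W\rangle,\qquad\mathbb E\|XW^{\mathsf T}\|_F^2=B\|W\|_F^2/D.$$
Cauchy–Schwarz and the normalization of readers therefore give $\|\Psi_{\mathcal R,U}\|_F\le D^{-1/2}$.

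Draw $W$ uniformly from $\{\pm D^{-1/2}\}^{D\times D}$, and set $\eta=\sqrt{2\ln2\,(s+D+3)}/D$. Hoeffding's inequality gives
$$\Pr\big(|\langle\Psi_{\mathcal R,U},W\rangle|>\eta\big)\le2e^{-\eta^2D^2/2}=2^{-s-D-2}.$$
Call $U$ *useful for $W$* if this event occurs for some reader in the list. Each $U$, including $\bot$, is useful with probability at most $2^{-D-2}$.

By this bound, Markov's inequality and (F3), each of the following holds with probability at least $3/4$:

- at most a $2^{-D}$ fraction of patterns is useful;
- $\bot$ is not useful;
- $\|W\|\le C$.

Fix a $W$ satisfying all three. Define the second array to be dead on useful patterns and unchanged on all others. Every pattern satisfies $|\mathbb E_v\langle f(U,v),Uv\rangle|\le D^{3/2}$, so the correlation falls by at most $2^{-D}$.

On the second array, every reader and every pattern satisfy $|\mathbb E\langle\mathcal R(X;U),XW^{\mathsf T}\rangle|\le\eta B$. The choices of the scheme are independent of $X$. Conditioning on them and summing gives $|\mathbb E\langle\widehat Y,XW^{\mathsf T}\rangle|\le\Lambda\eta B$. Finally, $\mathbb E\|XW^{\mathsf T}\|_F^2=B$. ∎

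## F Proof of Corollary 4

**Repeated products.** Condition on the iterate and the batch, and let $g$ be the exact mini-batch gradient. For $r\le2n$, let $g_r$ be the output of the program when each product is replaced by the average of $r$ independent calls with fresh keys.

The bound on the rows lets us take $\sigma_x=\sigma_\delta=\Lambda$ in Theorem 2. Since $B\ge D^2$ and $\varepsilon^2\le2/r$, each averaged product has conditional mean squared error at most $C_\Lambda\gamma^{-4}\ell^2/r$. Each exact product is $\Lambda$-Lipschitz in each batch operand, and the digital steps are Lipschitz by assumption. Induction over the $q$ steps gives
$$\mathbb E\|g_r-g\|^2\le\kappa/r,\qquad\kappa=C_{q,\Lambda}\gamma^{-4}\ell^2.$$

**Multilevel estimator.** Put $I=\lceil\log_2n\rceil$ and draw independent $b_i\sim\operatorname{Bernoulli}(2^{-i})$. Using independent runs for all terms, set
$$\hat g=g_1+\sum_{i=1}^I2^ib_i\,(g_{2^i}-g_{2^{i-1}}).$$
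Only the terms with $b_i=1$ are computed, so each product takes an expected $O(I)$ calls. The mean of $\hat g$ is $\mathbb Eg_{2^I}$, which lies within $\sqrt{\kappa/n}$ of $g$. Its variance is at most $(1+6I)\kappa$.

Now average over the batch as well. Relative to $\nabla\mathcal L$, the squared bias of $\hat g$ is at most $\kappa/n$, and its variance is at most $\mathcal V=2\sigma^2+(3+6I)\kappa$.

**Descent.** Take $\theta_{t+1}=\theta_t-\alpha\hat g$ with $\alpha=1/(\Lambda\sqrt n)$. Since $\alpha\Lambda\le1$, smoothness gives
$$\mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t]\le\mathcal L(\theta_t)-\frac\alpha2\|\nabla\mathcal L(\theta_t)\|^2+\frac{\alpha\kappa}{2n}+\frac{\Lambda\alpha^2\mathcal V}{2}.$$
Summing over $t<n$ and using $I=O(\ell)$ proves the corollary. ∎
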